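# ON THE MINIMAX RATE OF LEARNING THE BEST LINEAR APPROXIMATION TO A DRIFTING HÖLDER FUNCTION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Many methods of following a moving parameter descend from the dynamic stochastic approximation of V. Dupač [5]. If the parameter moves by at most $\delta$ per step and the observations carry noise of constant variance, the best mean square error has order $\delta^{2/3}$; see [2], [4] for modern treatments. K. Tanaka [11] applied this approach to learning. His inputs $x^n$ may be dependent, his outputs are $y^n=f^{(n)}(x^n)$, and his parameter is the coefficient vector of the best approximation to $f^{(n)}$ by $N$ given functions. When this vector moves by $O(n^{-\omega})$, where $3/4<\omega<3/2$, his Theorem 4.2 with the best gains gives the error $O(n^{-2\omega/3})$.

However, the outputs in that theorem are exact. What acts as noise is the part of $f^{(n)}$ which the $N$ functions fail to represent, and an observer can try to learn this part too. Lower bounds for noisy observations therefore do not tell us how far the theorem can be improved.

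We answer this question under the following assumptions. The inputs lie in $[0,1]^m$, and their transition densities are within $O(n^{-1/2})$ of an unknown density with values in $[1/2,2]$. The functions $f^{(n)}$ lie in the unit Hölder ball of order $s\ge0$ and change by at most $n^{-\omega}$ per step in the supremum norm. We prove that the minimax mean square error over all learning rules has order $n^{-1}+\rho_n$. For $\omega\le1+s/m$,

$$
\rho_n=n^{-\frac{2\omega}{3}\cdot\frac{3s+m}{s+m}}\times
\begin{cases}(\log n)^{-2/3}&\text{if } m=1 \text{ and } s\ge1,\\ 1&\text{otherwise,}\end{cases}
\tag{1.1}
$$

and (3.2) gives $\rho_n$ for every $\omega>0$. In the range of (1.1), the term $n^{-1}$ disappears if the inputs are independent with a known density.

Thus Tanaka's rate cannot be improved uniformly over bounded functions ($s=0$), even with exact outputs. Any positive smoothness improves the exponent, but his recursion cannot realize the improvement with deterministic gains. For Lipschitz functions on an interval, the minimax error has order $n^{-1}+n^{-4\omega/3}(\log n)^{-2/3}$.

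The closest earlier results concern integration of a fixed function. N. S. Bakhvalov [1] obtained the optimal squared error $n^{-1-2s/m}$. Independent uniform inputs attain it if an approximation to the function is used as a control variate ([3], [8], [9]), and [3] covers vanishing noise. Using these results on a moving window gives the bound $\delta^{2(2s+m)/(2s+3m)}$, which for $\delta=n^{-\omega}$ and $s>0$ is polynomially worse than (1.1). Drifting integrands are treated in [7], where consecutive functions can be evaluated at the same point. Our observer has no such access, and we show that under drift independent inputs are polynomially worse than chosen ones.

We borrow the control variate from these works, and the comparison of two mixtures of bumps from [3] and [12]. Our nearest neighbour correction is related to [9] and to the selection of close matches by Z. Gao and Y. Han [6]. The main new difficulty is in the lower bound: many bumps receive several inputs, and exact values in one bump can reveal the drift. We hide the drift by random interpolation (Lemma 3). The mean square cost of interpolation diverges logarithmically when $m=1$ and $s\ge1$, and a rule using close pairs on many scales gains the same logarithm.

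The paper has five sections. Section 2 contains three lemmas and Section 3 formulates the problem. Section 4 treats exact outputs, and Section 5 treats noise of any variance between zero and one.

## § 2. Preliminaries.

Let $X=[0,1]^m$ and $\|f\|_0=\sup|f|$. For $s>0$ put $d=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the supremum norms of the derivatives of order at most $d$ and the Hölder constants, with exponent $s-d$, of those of order $d$. We call $(m,s)$ *critical* if $m=1$ and $s\ge1$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $m,s$ and on $\omega,D,\varphi$ of Section 3. For smooth $G$ and $0<\ell\le1$, the mean value theorem gives

$$
|\partial^\beta G|\le a\ell^{-|\beta|}\ \text{ for all }|\beta|\le\lceil s\rceil
\quad\Longrightarrow\quad \|G\|_s\lesssim a\ell^{-s}. \tag{2.1}
$$

The first lemma is a variant of the local polynomial approximation in [8].

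**LEMMA 1.** *Let $x_1,\dots,x_k$ be independent with a common density at least $1/2$ on $X$. Let $y_i=f(x_i)+e_i$, where $\|f\|_s\le1$ and $E[e_i^2\mid x_1,\dots,x_k]\le\eta^2$. There is an estimate $\hat f$, with $|\hat f|\lesssim1$, such that $r=f-\hat f$ satisfies*

$$
E\,r(x)^2\lesssim k^{-2s/m}+\eta^2\qquad(x\in X). \tag{2.2}
$$

*In the critical case we can also arrange that*

$$
E\,(r(x)-r(\tilde x))^2\lesssim(k^{-2s}+\eta^2)\,k^2|x-\tilde x|^2\qquad(x,\tilde x\in X). \tag{2.3}
$$

**PROOF.** For $s=0$ take $\hat f=0$. Let $s>0$. By equivalence of norms on polynomials, there is an integer $q\ge2$ with the following property. If a cube is cut into $q^m$ equal subcubes and a point is chosen in each, every polynomial of degree at most $d$ is bounded on the cube by twice its largest modulus at these points.

Call a dyadic cube *full* if each of its $q^m$ subcubes contains an input. Take the smallest full cube containing $x$, and let $\ell$ be its side. Choose the first input in each subcube and fit a polynomial of degree at most $d$ by least squares. Let $\tilde f(x)$ be its value at $x$, truncated to $[-1,1]$. If there is no such cube, put $\tilde f(x)=0$ and $\ell=2$. Comparison with a Taylor polynomial gives

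$$
|\tilde f(x)-f(x)|\lesssim\ell^s+\max_{i\text{ chosen}}|e_i|.
$$

Since $P[\ell>2^{-j}]\le q^m\exp(-k(2^{-j}/q)^m/2)$, we have $E\ell^{2s}\lesssim k^{-2s/m}$. So $\tilde f$ satisfies (2.2).

In the critical case, cut $[0,1]$ into $k$ equal intervals. On each, let $\hat f$ be the polynomial interpolating $\tilde f$ at $d+2$ equally spaced nodes, including the endpoints. Then $r$ is Lipschitz. Subtracting a Taylor polynomial of $f$ shows that, almost everywhere on each interval,

$$
|r|+k^{-1}|dr/dx|\lesssim k^{-s}+\max_{\text{its nodes}}|\tilde f-f|.
$$

This gives (2.2), and (2.3) follows by the Cauchy–Schwarz inequality. ∎

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is at most 2, is subadditive over products, and does not increase when both laws are passed through the same random map. If $H(P,Q)\le1/2$, every test between equally likely $P$ and $Q$ errs with probability at least $1/4$ (see [12, Chapter 2]).

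**LEMMA 2.** *Let $a=(a_\mu)$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a finitely supported vector $b$, the laws of $a$ and $a+b$ satisfy $H^2\le(\pi^2/4)\sum b_\mu^2$.*

**PROOF.** The square root of the density is absolutely continuous on the line, and its derivative has squared $L^2$ norm $\pi^2/4$. This proves the bound for one coordinate, and subadditivity proves the rest. ∎

We now introduce a family of functions of $z=(x,t)\in[0,1]^{m+1}$. Fix $s'>s$, with $s'<m/2$ if $s<m/2$, and with $s'<1$ if $s<1$. Fix a smooth $\psi:\mathbb R^m\to[0,1]$ equal to 1 on $X$ and to 0 outside $(-1,2)^m$. Put

$$
e_\mu(z)=2^{-js'-|\alpha|}\,\psi(2^jx-\nu)\,z^\alpha,\qquad \mu=(j,\nu,\alpha), \tag{2.4}
$$

where $j\ge0$, $\nu\in\{0,\dots,2^j-1\}^m$, and $\alpha$ is a multi-index. When $s<m/2$, we retain only the functions which do not depend on $t$.

The *cost* of a finite combination $\sum b_\mu e_\mu$ is $\sum|b_\mu|$. Let $\kappa(z_0,Z)$ be the infimum of the costs of combinations equal to 1 at $z_0$ and to 0 on the finite set $Z$.

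**LEMMA 3.** *There is $\lambda\in(0,1]$ with the following property. Let $Z\subset[0,1]^{m+1}$ consist of finitely many independent random points, each of which may be absent. Suppose that the expected number of points in each Borel set is at most $\lambda$ times its volume. Then, for every $z_0\in[0,1]^{m+1}$ and $0<\eta\le1$,*

$$
E\big[2^{|Z|}\min\{\eta^{-2},\kappa(z_0,Z)^2\}\big]\lesssim
\begin{cases}\log(2/\eta)&\text{in the critical case,}\\1&\text{otherwise.}\end{cases}
\tag{2.5}
$$

**PROOF.** Put $C_0=4\sqrt{m+1}$ and $z_0=(x_0,t_0)$. We use two kinds of factors equal to 1 at $z_0$.

For $0<a\le\sqrt m$, take the least $j$ with $2\sqrt m\,2^{-j}\le a$. A suitable bump $\psi(2^jx-\nu)$ equals 1 at $x_0$ and vanishes for $|x-x_0|\ge a$. Its cost is at most $(C_0/a)^{s'}$.

For a hyperplane at distance $a\le\sqrt{m+1}$ from $z_0$, take the affine function which vanishes on it and equals 1 at $z_0$. In the submultiplicative norm $\sum2^{|\alpha|}|c_\alpha|$ on polynomials $\sum c_\alpha z^\alpha$, it has norm at most $C_0/a$. Hence, when $s\ge m/2$, we may multiply one bump by any number of affine factors, and the bounds on the costs multiply.

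Write $\Delta=(\Delta_x,\Delta_t)=z-z_0$ for $z\in Z$. For $G\ge0$, independence gives

$$
E\prod_{z\in Z}(1+G(\Delta))\le\exp\Big(\lambda\int_{[-1,1]^{m+1}}G\Big). \tag{2.6}
$$

In the noncritical cases we have $2^{|Z|}\kappa^2\le\prod G(\Delta)$ with an integrable $G$, as follows.

(a) If $s<m/2$, use one bump vanishing on all of $Z$. We may take $G=C|\Delta_x|^{-2s'}$.

(b) If $s\ge m/2$ and $m\ge2$, use the hyperplane through each point perpendicular to $\Delta$. We may take $G=C|\Delta|^{-2}$.

(c) If $m=1$ and $1/2\le s<1$, use one bump for the points with $|\Delta_x|^{s'}\ge|\Delta_t|$, and a line $t=\text{const}$ for each other point. We may take $G=C\max(|\Delta_x|^{s'},|\Delta_t|)^{-2}$, which is integrable because $1+1/s'>2$.

In the critical case, the events $|Z|=0$ and $|Z|=1$ contribute $O(\log(2/\eta))$, since

$$
\int_{|\Delta|\le2}\min(\eta^{-2},|\Delta|^{-2})\,d\Delta=\pi+2\pi\log(2/\eta). \tag{2.7}
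$$

For $|Z|\ge2$, order the points so that $|\Delta_1|\le|\Delta_2|\le\cdots$, and let $\vartheta$ be the angle between $\Delta_1$ and $\Delta_2$. Separate lines through the first two points cost at most $C_0^2/(|\Delta_1||\Delta_2|)$. The single line through both is at distance at least $|\Delta_1||\sin\vartheta|/2$ from $z_0$. Take the geometric mean of these two bounds, with weights $3/4$ and $1/4$, and use separate lines for the other points. This gives

$$
2^{|Z|}\min(\eta^{-2},\kappa^2)\lesssim
\frac{\min(\eta^{-2},|\Delta_1|^{-2})}{|\Delta_2|^{3/2}|\sin\vartheta|^{1/2}}
\prod_{l\ge3}\frac{2C_0^2}{|\Delta_l|^2}.
$$

Sum over the possible identities of the two nearest points, and condition on their positions. Apply (2.6) to the other points, with $G(\Delta)=2C_0^2|\Delta|^{-2}\mathbf 1\{|\Delta|\ge|\Delta_2|\}$. For $\lambda=1/(16\pi C_0^2)$, their contribution is at most $(2/|\Delta_2|)^{1/4}$. The integral of $|\Delta_2|^{-7/4}|\sin\vartheta|^{-1/2}$ over $|\Delta_2|\le2$ is finite and does not depend on $\Delta_1$. The remaining integral is (2.7). ∎

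## § 3. The formulation of the problem.

Fix a column vector $\varphi=(\varphi_1,\dots,\varphi_N)'$ of linearly independent continuous functions on $X$. Let $p_k$ be the conditional density of $x^k$ given $\xi^{k-1}=(x^1,\dots,x^{k-1})$. The output is $y^k=f^{(k)}(x^k)$, where the measurable functions $f^{(k)}$ are not random. Given $s\ge0$, $\omega>0$ and $D\ge0$, we assume for all $k$:

(A1) $\|f^{(k)}\|_s\le1$ and $\|f^{(k+1)}-f^{(k)}\|_0\le k^{-\omega}$.

(A2) $\|p_k-p\|_0\le Dk^{-1/2}$ for every history, where $p$ is a fixed density with $1/2\le p\le2$.

Condition (A2) follows Examples 4.1 and 4.2 of [11]. It allows a slower approach to $p$ than they do, but adds the bounds on $p$.

For large $n$ we have $p_n\ge1/4$, and $\int(f^{(n)}-C\varphi)^2p_n$ has the unique minimizer

$$
C_*^{(n)}=\Big(\int f^{(n)}\varphi'p_n\Big)\Big(\int\varphi\varphi'p_n\Big)^{-1}.
$$

If the inputs are independent with density $p$, the model satisfies the hypotheses of [11, Theorem 4.2]. Indeed, the matrix above is constant and positive definite, the increments of $C_*^{(n)}$ are $O(n^{-\omega})$, and boundedness of $f^{(n)}$ and $\varphi$ gives the variance condition there.

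A *learning rule* gives, for each $n$, a possibly randomized estimate $\hat C^{(n)}$ based on the first $n$ inputs and outputs. It may store all the data and may depend on $s$ and $\omega$. Put

$$
R_n=\inf_{\hat C}\ \sup_{\text{(A1), (A2)}}E\|\hat C^{(n)}-C_*^{(n)}\|^2.
$$

Let $\Lambda=\log n$ in the critical case and $\Lambda=1$ otherwise, and define

$$
\delta=n^{-\omega},\qquad K=\min\{n,\delta^{-m/(s+m)}\},\qquad\sigma=K^{-s/m}, \tag{3.1}
$$

$$
\rho_n=\Big(\frac{\sigma^2\delta}{\Lambda}\Big)^{2/3},\qquad
T=\Big\lceil\Big(\frac{\sigma^2}{\Lambda\delta^2}\Big)^{1/3}\Big\rceil. \tag{3.2}
$$

About $K$ observations will serve to learn the function to accuracy $\sigma$, and about $T$ to follow its coefficients. Note that $K$ is a positive power of $n$, and that $K\delta\le\sigma$, with equality exactly when $\omega\le1+s/m$. Also $T\to\infty$ and

$$
T^2\delta^2\asymp\frac{\sigma^2}{\Lambda T}\asymp\rho_n. \tag{3.3}
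$$

From now on $n$ is sufficiently large.

## § 4. The minimax error for exact outputs.

**THEOREM 4.1.** *Under (A1) and (A2), with exact outputs, there is $c>0$ such that:*

(i) *$R_n\ge c(n^{-1}+\rho_n)$.*

(ii) *If $\omega\le1+s/m$ or $\omega+2s/m<3/2$, the minimax error is at least $c\rho_n$ even when the inputs are known to be independent and uniform.*

(iii) *If $\omega\le1+s/m$, then for every learning rule there is a single sequence $\{f^{(k)}\}$ satisfying (A1) for which, with independent uniform inputs,*

$$
\limsup_{n\to\infty}P\big[\|\hat C^{(n)}-C_*^{(n)}\|^2\ge c\rho_n\big]\ge1/5.
$$

*For $s>0$ this sequence can be taken to converge uniformly to zero.*

**PROOF.** We first prove (ii) by drawing the functions at random, independently of the inputs.

*Step 1. The construction.* Call $\omega\le1+s/m$ the first case, and the rest of the range in (ii) the second case. In the second case $K=n$, $s<m/6$ and $\omega<3/2$, so the functions (2.4) do not depend on $t$. In both cases $T\Lambda=o(K)$.

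Put $K_1=\lfloor K/2\rfloor$ in the first case and $K_1=n$ in the second. The *window* consists of the instants $k=n-K_1+i$, $1\le i\le K_1$, and its last $T$ instants are called *recent*. Put $\tau_k=i/K_1$ in the first case and $\tau_k=1$ in the second. Draw $t_k$ independently and uniformly from $[(i-1)/K_1,i/K_1]$. For a constant $c_1\le1$ to be chosen, set

$$
u=c_1(T\Lambda)^{-1/2},\qquad v_k=u\,(k-n+T)_+/T.
$$

Then $u\to0$, $Ku^2\to\infty$ and $\sigma u/T\le\delta$.

Cut $X$ into cubes $Q$ of side $h=1/\lceil(K_1/\lambda)^{1/m}\rceil$. Thus $K_1h^m\le\lambda$ and $h\asymp K^{-1/m}$. Let $\bar x\in[0,1]^m$ be the rescaled position of $x$ in its cube. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)^m$, and let $\iota_Q\in\{-1,1\}$ be the sign of $\int_Q\chi(\bar x)\varphi_1(x)\,dx$.

Draw a fair sign $\theta$, and independent variables $a_{Q,\mu}$ with the density of Lemma 2. For $k$ in the window and $x\in Q$, put

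$$
f^{(k)}(x)=c_0\sigma\tau_k\iota_Q\chi(\bar x)\Big(\theta v_k+\sum_\mu a_{Q,\mu}e_\mu(\bar x,t_k)\Big). \tag{4.1}
$$

Let $f^{(k)}=0$ before the window and $f^{(k)}=f^{(n)}$ after it.

We check (A1). For each $j$ the bumps in (2.4) have bounded overlap, and $\sum_\alpha2^{-|\alpha|}(1+|\alpha|)^{\lceil s\rceil+1}<\infty$. By (2.1), the terms of (4.1) with a given $j$ form a function of norm $O(c_0\sigma h^{-s}2^{-j(s'-s)})$. The term with $v_k$ has norm $O(c_0\sigma h^{-s})$. Hence $\|f^{(k)}\|_s\lesssim c_0$.

The series in (4.1) and its derivative in $t$ are uniformly bounded. So consecutive functions differ by $O(c_0\sigma(K^{-1}+u/T))$ in the first case and by $O(c_0\sigma u/T)$ in the second. Both bounds are $O(c_0\delta)$. We fix $c_0$, independently of $c_1$, so that the norms are at most 1 and the differences at most $(2n)^{-\omega}$.

*Step 2. The sign cannot be detected.* Reveal all $t_k$ to the observer, and condition on them and on the inputs. Given $\theta$, the outputs in different cubes are independent. Let $H_Q$ be the Hellinger distance between the laws of the outputs in $Q$ for $\theta=1$ and $\theta=-1$.

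Let $n_Q$ be the number of inputs of the window in $Q$, and put $z_k=(\bar x^k,t_k)$. For a recent $k$ with $x^k\in Q$, let $Z_k$ consist of the other $n_Q-1$ points $z_l$ belonging to $Q$, and put $\kappa_k=\kappa(z_k,Z_k)$. Choose a coefficient vector $b^{(k)}$ of cost at most $2\kappa_k$ for this interpolation problem, and set $b=\sum_k2v_kb^{(k)}$. Here and in (4.2), $k$ runs over the recent instants with $x^k\in Q$.

We have $\sum_\mu b_\mu e_\mu(z_l)=2v_l$ at every point of the window belonging to $Q$. Therefore the sign $+1$ with coefficients $a$ produces exactly the same outputs in $Q$ as the sign $-1$ with coefficients $a+b$. Lemma 2 gives $H_Q^2\lesssim u^2n_Q\sum_k\kappa_k^2$. Since also $H_Q^2\le2$ and $n_Q\le2^{|Z_k|}$,

$$
H_Q^2\lesssim u^2\sum_k2^{|Z_k|}\min(u^{-2},\kappa_k^2). \tag{4.2}
$$

Given $(x^k,t_k)$, the set $Z_k$ satisfies the hypothesis of Lemma 3, because $K_1h^m\le\lambda$. The law of the variables on which we conditioned does not depend on $\theta$. Hence the two laws of all the data satisfy

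$$
H^2\le E\sum_QH_Q^2\lesssim Tu^2\Lambda=c_1^2.
$$

Here we used $\log(2/u)\le\log n$ for large $n$. Fix $c_1$ so that $H\le1/2$. Every guess of $\theta$ is then wrong with probability at least $1/4$.

*Step 3. The sign affects the coefficients.* Let $A_0=\int\varphi\varphi'$. The first coordinate of $C_*^{(n)}A_0$ is

$$
\int f^{(n)}\varphi_1=c_0\sigma(\theta u\beta_n+\Xi),\qquad
\beta_n=\sum_Q\Big|\int_Q\chi(\bar x)\varphi_1(x)\,dx\Big|.
$$

By uniform continuity, $\beta_n\to\int\chi\cdot\int|\varphi_1|>0$. Given $t_n$, the variable $\Xi$ is a sum of $h^{-m}$ independent centred terms of size $O(h^m)$. So $E\Xi^2\lesssim K^{-1}=o(u^2)$.

Guess $\theta$ by the sign of the first coordinate of $\hat C^{(n)}A_0$. With probability at least $1/4-o(1)$, the guess is wrong and $|\Xi|\le u\beta_n/2$. On this event $\|\hat C^{(n)}-C_*^{(n)}\|\gtrsim\sigma u$. By (3.3),

$$
P\big[\|\hat C^{(n)}-C_*^{(n)}\|^2\ge c\rho_n\big]\ge1/5, \tag{4.3}
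$$

where the probability includes the draw of the functions. This proves (ii).

*Step 4. Proof of (iii).* Carry out the construction independently for $n=4^j$, $j\ge j_0$, but continue each copy by reflection, $f^{(n+i)}=f^{(n-i)}$, until it returns to zero. The copies occupy the disjoint time intervals $(n/2,3n/2)$, and their sum satisfies (A1). Data from earlier copies are independent of the current copy and its inputs, so (4.3) holds at every $n=4^j$. The reverse Fatou lemma, applied to the conditional probabilities given the functions, yields the required sequence. The copy at $n$ is uniformly $O(\sigma)$, and $\sigma\to0$ when $s>0$.

*Step 5. Proof of (i).* Outside the range of (ii) we have $\rho_n\le n^{-1}$, so it remains to show that $R_n\gtrsim n^{-1}$. Take a polynomial $f$ with $\|f\|_s\le1$ which does not agree on $\{\varphi_1\ne0\}$ with any combination of the $\varphi_i$. Put $f^{(k)}=f$ for all $k$.

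Let $e$ be the least squares residual of $f$ under the uniform density. Then $\int e\varphi=0$ and $\int e^2\varphi_1^2>0$. Consider independent inputs with density $1+te\varphi_1$, and denote the coefficient vector by $C(t)$. The normal equations give

$$
(C(t)-C(0))\int\varphi\varphi'(1+te\varphi_1)=t\int e^2\varphi_1\varphi',
$$

so $\|C(t)-C(0)\|\gtrsim t$ for small $t>0$. The two laws of the data satisfy $H^2\lesssim nt^2$. Taking $t$ to be a small multiple of $n^{-1/2}$ proves the claim. ∎

The next theorem shows that these bounds have the correct order.

**THEOREM 4.2.** *Under (A1) and (A2), with exact outputs, $R_n\lesssim n^{-1}+\rho_n$. If moreover $\omega\le1+s/m$ and the inputs are independent with a known density $p$, the minimax error is $O(\rho_n)$.*

**PROOF.** *Step 1. Reduction to independent inputs.* Put $f=f^{(n)}$, $A=\int\varphi\varphi'p$ and $B=\int f\varphi'p$. By (A2), $\|C_*^{(n)}-BA^{-1}\|\lesssim n^{-1/2}$.

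Let $n_1=\lfloor n/10\rfloor$, and divide the last $5n_1$ instants into five classes modulo 5. Number the observations of one class backwards in time as $(x_i,y_i)$, $1\le i\le n_1$. Then $y_i=f_i(x_i)$, where

$$
\|f_i-f\|_0\lesssim i\delta. \tag{4.4}
$$

It suffices to construct from one class an estimate $\hat B$ such that, for independent inputs with density $p$,

$$
E\|\hat B-B\|^2\lesssim V:=n^{-1}+\rho_n. \tag{4.5}
$$

Indeed, let $\hat A$ be the projection of $n_1^{-1}\sum\varphi(x_i)\varphi(x_i)'$ on the convex set $\{M:M\succeq A_0/2\}$, which contains $A$. Then $E\|\hat A-A\|^2\lesssim n^{-1}$ and $\hat A^{-1}$ is bounded, so $\hat B\hat A^{-1}$ estimates $BA^{-1}$ with mean square error $O(V)$. Let $\hat C^{(n)}$ be the coordinatewise median of the five estimates. Under independence, the error of each coordinate exceeds $t$ with probability $O((V/t^2)^3)$. Its fourth moment is therefore $O(V^2)$.

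Under (A2), condition on $\xi^{\lfloor n/2\rfloor}$. The later inputs have likelihood ratio $\prod_{n/2<k\le n}p_k(x^k)/p(x^k)$ with respect to independent ones. Since $\int p_k^2/p\le1+2D^2/k$, this ratio has a bounded second moment under independence. The Cauchy–Schwarz inequality gives $E\|\hat C^{(n)}-BA^{-1}\|^2\lesssim V$ under the true law.

*Step 2. The form of the estimate.* From now on the inputs are independent. Put $K_0=\lfloor K/100\rfloor$ and $T_0=\min(T,K_0)$. Construct $\hat f$ by Lemma 1 from the indices $K_0<i\le2K_0$. By (4.4), the lemma applies with $\eta\lesssim K\delta\le\sigma$. Put

$$
r=f-\hat f,\qquad r_i=f_i-\hat f,\qquad\bar r=T_0^{-1}\sum_{i\le T_0}r_i.
$$

These functions, for $i\le K_0$, have mean square $O(\sigma^2)$ at every point.

Let $I=\{i:n_1/2<i\le n_1\}$. For functions $w,g$ constructed without the observations in $I$ or $\{1,\dots,T_0\}$, define

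$$
\hat B=\frac1{T_0}\sum_{i\le T_0}\big[w(x_i)(y_i-\hat f(x_i))-g(x_i)\big]\varphi(x_i)'
+\frac1{|I|}\sum_{i\in I}(\hat f+g)(x_i)\varphi(x_i)'. \tag{4.6}
$$

Given $\hat f,w,g$, the summands are independent and $\hat B$ has mean $\int(\hat f+w\bar r)\varphi'p$. Since $\|\hat f+\bar r-f\|_0\lesssim T_0\delta$,

$$
\begin{aligned}
E\|\hat B-B\|^2\lesssim{}&T_0^2\delta^2+\frac1{T_0}\max_{i\le T_0}E\int(wr_i-g)^2\\
&+\frac1n\Big(1+E\int g^2\Big)+E\Big\|\int(w-1)\bar r\varphi\,p\Big\|^2.
\end{aligned}\tag{4.7}
$$

The choice $w=1$, $g=0$ gives the bound $O(T_0^2\delta^2+\sigma^2/T_0+n^{-1})$. If $T_0<T$, then $K=n$ and $\sigma^2/T_0\lesssim n^{-1}$. By (3.3), this proves (4.5) in the noncritical cases. It also covers the critical case with $K^2\ge n$, where $\sigma^2\le n^{-1}$.

*Step 3. Close pairs on many scales.* Suppose that the case is critical and $K^2<n$. Then $K\delta=\sigma$ and $T_0=T\le\lceil K^{2/3}\rceil$. Put $L=\lfloor\frac14\log_2K\rfloor\asymp\Lambda$ and

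$$
J_l=\{i:2^{-l}K_0<i\le2^{1-l}K_0\},\qquad1\le l\le L.
$$

These sets are disjoint, lie in $(T,K_0]$, and satisfy $T\le|J_l|\asymp2^{-l}K$. Enlarge them to disjoint sets $S_l$ of size $2^lK_0$ by adding indices from $(2K_0,n_1/2]$. This requires only $O(K^{5/4})=o(n)$ indices.

Let $\nu_l(x)\in S_l$ be the index of the input nearest to $x$, with ties resolved to the left. Define

$$
w_l(x)=\frac{|S_l|}{|J_l|}\mathbf 1\{\nu_l(x)\in J_l\},\qquad
g_l(x)=w_l(x)\big(y_{\nu_l(x)}-\hat f(x_{\nu_l(x)})\big),
$$

and take $w=L^{-1}\sum w_l$ and $g=L^{-1}\sum g_l$.

By exchangeability, $\nu_l(x)$ is uniform on $S_l$ and independent of $(x_{\nu_l(x)},\hat f)$. In particular, whatever the density $p$,

$$
Ew_l(x)=1,\qquad Ew_l(x)^2\asymp4^l. \tag{4.8}
$$

Fix $x$ and $i\le T$, and put $\Gamma_l=w_l(x)r_i(x)-g_l(x)$. By (4.4),

$$
|\Gamma_l|\le w_l(x)\big(|r(x)-r(x_{\nu_l(x)})|+C2^{-l}\sigma\big).
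$$

Since $p\ge1/2$, we have $E|x-x_{\nu_l(x)}|^2\lesssim|S_l|^{-2}$. By (2.3), the bracket has mean square $O(4^{-l}\sigma^2)$. The independence just noted and (4.8) give

$$
E\Gamma_l^2\lesssim\sigma^2,\qquad E\big(E[\Gamma_l\mid\hat f]\big)^2\lesssim4^{-l}\sigma^2.
$$

Given $\hat f$, the $\Gamma_l$ are independent. Adding their conditional variances, and applying Minkowski's inequality to their conditional means, we obtain

$$
E\int(wr_i-g)^2\lesssim\sigma^2/L. \tag{4.9}
$$

In the same way $Eg_l(x)^2\lesssim4^l\sigma^2\le K^{1/2-2s}\le1$, so $E\int g^2\lesssim1$.

It remains to bound the last term of (4.7). Condition on $\hat f$ and on the unordered inputs of $S_l$. These inputs divide $[0,1]$ into their Voronoi intervals $U$, and $w_l$ selects a uniform sample of $|J_l|$ intervals without replacement. Hence $\int(w_l-1)\bar r\varphi\,p$ has conditional mean zero, and its conditional mean square is at most

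$$
\frac{|S_l|}{|J_l|}\sum_U\Big\|\int_U\bar r\varphi\,p\Big\|^2
\lesssim\frac{|S_l|}{|J_l|}\int|U(x)|\,\bar r(x)^2\,dx,
$$

where $U(x)$ is the interval containing $x$. It extends no farther than the second input on either side of $x$, so $E|U(x)|\lesssim|S_l|^{-1}$. The expectation of the bound is thus $O(\sigma^2/|J_l|)=O(\sigma^2/T)$. Given $\hat f$, the $L$ levels are independent and centred, so the last term of (4.7) is $O(\sigma^2/(LT))$. Together with (4.9) and (3.3), this proves (4.5).

*Step 4. Known density.* If $p$ is known, use $A$ itself, and replace the average over $I$ in (4.6) by the integral. The outputs at $S_l\setminus J_l$ are never used, so these inputs can be simulated, and the condition $K^2<n$ is no longer needed. For $\omega\le1+s/m$ we have $K\delta=\sigma$ and $T_0=T$. The same estimates now give $O(\rho_n)$. ∎

**EXAMPLE 4.1.** The recursion of [11] cannot profit from smoothness. Let $N=1$, $\varphi=1$ and $\omega\le3/2$, with independent uniform inputs. For any deterministic gains, its estimate has the form $\sum_{k\le n}a_ky^k$ with deterministic $a_k$. Put $M=\lfloor\delta^{-2/3}\rfloor$ and

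$$
f^{(k)}(x)=c(x_{(1)}-\tfrac12)+c\delta\,(\min(k,n)-n+M)_+,
$$

where $x_{(1)}$ is the first coordinate. For small $c$, (A1) holds for every $s$. The mean square error is

$$
\frac{c^2}{12}\sum a_k^2+c^2\delta^2\Big(M-\sum a_k(k-n+M)_+\Big)^2.
$$

If $\sum a_k^2\le1/(4M)$, the Cauchy–Schwarz inequality shows that the last bracket is at least $M/2$. So in every case the error is at least a constant times $n^{-2\omega/3}$.

**EXAMPLE 4.2.** For a fixed integrand, independent uniform inputs attain the optimal rate of randomized integration ([3], [8]). Under drift they do not. Let $\omega\le1+s/m$, and let the observer choose one input per instant in order to estimate $\int f^{(n)}$. We use repeated inputs, an idea found in [10] and [7].

Construct $\hat f$ from independent uniform inputs at the instants in $(n-2K_0,n-K_0]$. Number the last $K_0$ instants forwards, and draw $x_1$ uniformly. For $i\ge2$ toss a fair coin $b_i$. Put $x_i=x_{i-1}$ if $b_i=1$, and draw $x_i$ afresh if $b_i=0$. Summation by parts shows that

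$$
\int\hat f+\frac1{K_0}\sum_{i=1}^{K_0}(y_i-\hat f(x_i))+\sum_{i=2}^{K_0}\frac{2(i-1)}{K_0}\,b_i(y_i-y_{i-1})
$$

is unbiased given $\hat f$. In either sum, terms $j$ steps apart have conditional correlation $O(2^{-j})$, since a fresh draw between them makes them independent. The mean square error is therefore

$$
O(\sigma^2/K+K\delta^2)=O(K^{-1/3}\Lambda^{2/3}\rho_n).
$$

This is polynomially smaller than the bound of Theorem 4.1 (ii) for independent inputs.

## § 5. The minimax error in the presence of noise.

As in Section 5 of [11], let the observed output be $f^{(k)}(x^k)+\varepsilon^k$. We assume:

(A3) Given the inputs, the $\varepsilon^k$ are independent, with mean zero and variance at most $\zeta^2$. The conditional law of $\varepsilon^k$ depends only on $k$ and $x^k$.

The bound $\zeta\in[0,1]$ is known. Let $R_n(\zeta)$ be the minimax error under (A1)–(A3). Put $\Lambda_\zeta=\log(e+\min\{n,\sigma/\zeta\})$ in the critical case, with $\sigma/0=\infty$, and $\Lambda_\zeta=1$ otherwise.

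**THEOREM 5.1.** *Under (A1)–(A3), uniformly in $0\le\zeta\le1$,*

$$
R_n(\zeta)\asymp\frac1n+\Big[\Big(\zeta^2+\frac{\sigma^2}{\Lambda_\zeta}\Big)\delta\Big]^{2/3}. \tag{5.1}
$$

**PROOF.** Zero noise is allowed by (A3), so $R_n(\zeta)\ge R_n\gtrsim n^{-1}$. Step 1 in the proof of Theorem 4.2 still applies, because the likelihood ratio is unchanged.

*The case $\zeta>\sigma$.* The claimed order is $n^{-1}+(\zeta^2\delta)^{2/3}$. For the upper bound, replace $K$ by $\min(n,\zeta/\delta)$, which is at least as large, and replace $T$ by $\lceil(\zeta/\delta)^{2/3}\rceil$. Lemma 1 gives $Er(x)^2\lesssim\zeta^2$. The estimate (4.6) with $w=1$ and $g=0$ has error $O(T_0^2\delta^2+\zeta^2/T_0+n^{-1})$. Again $T_0<T$ only if $K=n$, so the upper bound follows.

The lower bound is the classical two-point argument. If $T>n$, then $(\zeta^2\delta)^{2/3}\lesssim n^{-1}$ and there is nothing to prove. Otherwise take independent uniform inputs, Gaussian noise of variance $\zeta^2$, and

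$$
f^{(k)}=\pm c\delta(\min(k,n)-n+T)_+f_0,
$$

where $f_0$ is a fixed polynomial with $\int f_0\varphi_1\ne0$. For small $c$, (A1) holds and $H^2\lesssim c^2T^3\delta^2/\zeta^2\lesssim c^2$. The two coefficient vectors are at distance of order $T\delta\asymp(\zeta^2\delta)^{1/3}$, as required.

*The case $\zeta\le\sigma$.* Here $\zeta^2\lesssim\sigma^2/\Lambda_\zeta$. We repeat Section 4 with $\Lambda_\zeta$ in place of $\Lambda$ in (3.2). Lemma 1 still applies with $\eta\lesssim\sigma$, so the choice $w=1$, $g=0$ satisfies the same bound as before. This settles the noncritical cases, and the upper bound when $K^2\ge n$.

For the remaining upper bound take

$$
L=\lfloor\log_2\min(K^{1/4},\sigma/\zeta)\rfloor,
$$

so that $1+L\asymp\Lambda_\zeta$. If $L=0$, use $w=1$ and $g=0$. Otherwise use Step 3 in the proof of Theorem 4.2, where the noise enters in two further places.

First, $g_l(x)$ acquires the term $w_l(x)\varepsilon_{\nu_l(x)}$. Given the inputs, these terms are independent and centred. Each has mean square $O(4^l\zeta^2)=O(\sigma^2)$, so (4.9) and the bound on $E\int g^2$ remain valid.

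Secondly, the noise at $i\le T$ adds $O(T^{-1}\zeta^2E\int w^2)$ to (4.7). By (4.8) and independence of the levels, $Ew(x)^2\lesssim1+4^L/L^2$. Since $\zeta\le2^{-L}\sigma$, the added term is $O(\sigma^2/(LT))$. This proves the upper bound.

For the critical lower bound we may assume $\omega\le1+s$ and $\zeta>0$, since otherwise Theorem 4.1 (i) suffices. Use (4.1) with Gaussian noise of variance $\zeta^2$. Adding noise does not increase $H_Q$. On the other hand, revealing all the $a_{Q,\mu}$ leaves a Gaussian shift of size $O(\sigma u)$ at each recent instant, so $H_Q^2\lesssim n_Qu^2\sigma^2/\zeta^2$. Consequently (4.2) improves to

$$
H_Q^2\lesssim u^2\sum_k2^{|Z_k|}\min(\eta^{-2},\kappa_k^2),\qquad\eta=\max(u,\zeta/\sigma).
$$

Since $\log(2/\eta)\lesssim\Lambda_\zeta$, Lemma 3 gives $H^2\lesssim Tu^2\Lambda_\zeta=c_1^2$. Step 3 in the proof of Theorem 4.1 then gives a lower bound of order $\sigma^2u^2\asymp(\sigma^2\delta/\Lambda_\zeta)^{2/3}$. ∎

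**REMARK.** For fixed $\zeta>0$, the order in (5.1) is $n^{-1}+n^{-2\omega/3}$ for every $s$. The exact and noisy problems, for which [11] obtains the same rate, therefore have different minimax exponents in our model whenever $s>0$ and $\omega<3/2$. We have not determined the rate for a known density when $\omega>1+s/m$, or for dependence stronger than (A2).
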